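\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,times}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\dg}{\mathsf{d}}
\newcommand{\ex}{\mathsf{p}}
\newcommand{\pis}{\pi_{\rm sep}}
\newcommand{\ths}{{\theta^\star}}
\newcommand{\Hthre}{H_{\rm thre}}
\newcommand{\mh}{{\hat m}}
\newcommand{\lh}{{\hat l}}

\title{A Short Proof of the Horizon Threshold for Separated Latent MDPs}
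\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of both sides of the statistical threshold of Chen, Daskalakis, Golowich and Rakhlin for learning separated Latent Markov Decision Processes (LMDPs). The lower bound on the horizon comes from one explicit construction, analyzed by polynomial interpolation and two moments of a biased coin. For the upper bound, we analyze the same algorithm as they do, but without observable operators. Both results come out slightly stronger: the constant in the lower bound is absolute, and the sample complexity has a better joint dependence on the rank and the number of components.
\end{abstract}

\section{Introduction}

In reinforcement learning, the dynamics often depend on a context that the agent cannot see. A \emph{Latent Markov Decision Process (LMDP)} models the case where this context is fixed during an episode: one of $L$ MDPs is drawn at random, and the agent acts in it for $H$ steps without being told which. Learning a general LMDP takes a number of episodes exponential in $L$ \citep{kwon21}. It is therefore natural to assume \emph{$\delta$-strong separation}: at every state and action, the transition laws of any two components are $\delta$ apart in total variation.

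\citet{cdgr}, henceforth CDGR, showed that the horizon then governs learnability. Their main result has two halves. Finding an $\eps$-optimal policy from polynomially many episodes
\[
\text{requires}\quad H\gtrsim\frac{\log(L/\eps)}{\delta^2},
\qquad\text{and is possible when}\quad H\gtrsim\frac{\log(LS/\eps\delta)}{\delta^2},
\]
where $S$ is the number of states. The first half is their Theorem~3.1. The second is their Corollary~4.4, a special case of their Theorem~4.3.

\paragraph{Our Contributions.} We prove these three statements in full, using no lemma of CDGR and no outside result on reinforcement learning.

The original lower bound combines three theorems for different parameter ranges. They rest on a volumetric packing, moment matching, an orthogonal polynomial expansion, tensorization, and an approximate reduction from non-separated LMDPs. Our proof (Theorem~\ref{thm:lower}) needs none of these. One explicit family covers all parameters, and its members agree \emph{exactly} with a null model until the learner guesses a secret action sequence. The constant in front of $\log(L/\eps)/\delta^2$ no longer depends on the degree of the polynomial sample bound, and the hypothesis $L\ge1/\delta$ disappears.

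For the upper bound (Theorem~\ref{thm:upper}) we keep the algorithm of CDGR and their division of the episode into two phases. We replace the passage through partially observable MDPs, left inverses and observable operators by one seminorm, the distance from the true predictions to the span of a candidate's predictions. One short potential lemma then handles both phases. The factor $Ld^2$ in the sample complexity, where $d$ is the rank, improves to $d\max\{L,d\}$.

We do not treat the other results of CDGR: planning, two-policy separation, and their additional lower bounds with few states (see the end of Section~\ref{sec:lower}).

\subsection{Related works}

We know of no proof of the threshold other than that of CDGR.

\paragraph{Lower bounds for latent environments.} Locks in which only one action sequence changes the law of the observations were introduced for LMDPs by \citet{kwon21,kwon23}. Ours is built from the secret sharing scheme of \citet{shamir}, in the packed form of \citet{franklin}. From CDGR (Appendix~D.5) we borrow private terminal states, a rejection step that equalizes likelihoods, and the inverse-moment bound on its acceptance probability. They use these for the $\log(1/\eps)$ term only. We apply rejection to \emph{groups} of components and then publish one candidate from each group, which yields the $\log L$ term as well.

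\paragraph{Learning under partial observability.} Optimistic Maximum Likelihood Estimation (OMLE) is due to \citet{liu22}. Its analysis through observable operators was developed further by \citet{chen22} and \citet{liu23}, and our first-phase recursion is a counterpart of their telescoping argument. The exploration policy, the decoding bound, and the matching of components to their nearest neighbors come from CDGR. Our potential lemma is a version of the $\ell_2$-eluder argument \citep{chen22,zhong22} and of the coverability argument \citep{xie22}. Without separation, \citet{kwon24} give an algorithm that is sample-efficient for constant $L$.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Latent Markov Decision Process.} An LMDP has finite state and action sets $\cS,\cA$ of sizes $S,A$, a horizon $H$, mixing weights $\rho\in\Delta([L])$, and components $(\nu_m,T_m)_{m\in[L]}$. An episode draws a hidden index $m\sim\rho$, then $s_1\sim\nu_m$, and then $s_{h+1}\sim T_m(\cdot|s_h,a_h)$. Indices of weight zero are omitted from all sums and conditions. The rewards $R_h(s,a)\ge0$ are known and satisfy $\sum_h\max_{s,a}R_h(s,a)\le1$.

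\paragraph{Policies.} A policy $\pi$ draws $a_h$ given the history $\tau_h=(s_1,a_1,\dots,s_h)$. Its value $V(\pi)$ is the expected total reward. Let $\pi(\tau_h)$ be the product of the probabilities that $\pi$ gives to the actions in $\tau_h$. Then
\begin{equation}\label{eq:forward}
P^\pi(m,\tau_h)=\pi(\tau_h)\,\alpha(\tau_h)_m,\qquad\text{where}\quad
\alpha(\tau_h)_m:=\rho_m\nu_m(s_1)\prod_{j<h}T_m(s_{j+1}|s_j,a_j).
\end{equation}
Without arguments, $P^\pi$ is the law of $\tau_H$. We leave out $a_H$ because its law given $\tau_H$ does not depend on the model. A mixture of policies draws one of them at the start of the episode, which averages the factors $\pi(\tau_h)$.

\paragraph{Miscellaneous notations.} For any real vector we write $\|v\|:=\frac12\sum_i|v_i|$, so that $\|P-Q\|$ is the total variation distance. The squared Hellinger distance is $\hel^2(P,Q):=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. The symbol $\lesssim$ hides absolute constants, and $\eps,\delta\in(0,1]$.

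\subsection{Notions of separation}

Let $M_{m,h}(\pi,s)$ be the law of $\tau_h$ when $\pi$ is run in component $m$ from $s_1=s$. Let $\varpi$ be a nondecreasing function, and put $\varpi^{-1}(x):=\min\{h\ge1:\varpi(h)\ge x\}$.

\begin{definition}
An LMDP is \emph{$\delta$-strongly separated} if $\|T_m(\cdot|s,a)-T_l(\cdot|s,a)\|\ge\delta$ for all $m\ne l$, $s$ and $a$. It is \emph{$\varpi$-separated under $\pi$} if, for all $m\ne l$, $s$ and $h$,
\[
\sum_\tau\sqrt{M_{m,h}(\pi,s)(\tau)\,M_{l,h}(\pi,s)(\tau)}\le e^{-\varpi(h)}.
\]
\end{definition}

The following facts have counterparts in CDGR. We prove them in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:sep}
(a) A $\delta$-strongly separated LMDP is $\varpi$-separated under every policy, with $\varpi(h)=\delta^2(h-1)/2$.

(b) If an LMDP is $\varpi$-separated under $\pi$, then under $\pi$ the decoder $\arg\max_m\alpha(\tau_h)_m$ misses the hidden index with probability at most $Le^{-\varpi(h)}$.

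(c) If in addition $\varpi(h)\ge\log(2L)$, then $\|\sum_mv_mM_{m,h}(\pi,s)\|\ge\frac12\|v\|$ for all states $s$ and real vectors $v$.
\end{lemma}

\subsection{Model classes}

The learner is given a policy class $\Pi$ and a class $\Theta$ of LMDPs that share $(\cS,\cA,H,L,R)$. The true model $\ths$ belongs to $\Theta$. It has \emph{rank at most $d$} if, for each $m$, the vectors $T_m(\cdot|s,a)$ span a space of dimension at most $d$. A policy is \emph{$\eps$-optimal} if its value is at least $V_\star-\eps$, where $V_\star:=\max_{\pi\in\Pi}V_\ths(\pi)$. When no class is specified, $\Pi$ contains all policies.

A \emph{$\gamma$-bracket} is a function $U^\pi(\tau_H)\ge0$ with $\sum_{\tau_H}U^\pi(\tau_H)\le1+\gamma^2$ for every policy $\pi$. Let $N_\Theta(\gamma)$ be the least size of a family of $\gamma$-brackets that contains, for each $\theta\in\Theta$, some $U$ with $U^\pi\ge P^\pi_\theta$ for all $\pi$. An optimistic cover in the sense of CDGR is such a family, so $N_\Theta$ is at most their covering number.

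\section{Hardness with horizon below the threshold}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\dg\ge1$ be an integer. Suppose that an algorithm uses at most $\max\{S,A,H,L,\eps^{-1},\delta^{-1}\}^{\dg}$ episodes and returns an $\eps$-optimal policy with probability at least $3/4$, in every $\delta$-strongly separated LMDP with $H\ge\Hthre(L,\eps,\delta)$. Then
\[
\Hthre(L,\eps,\delta)\ge\frac{\log(L/\eps)}{20\,\delta^2}
\qquad\text{for all }\delta\le\tfrac14,\ \eps\le\eps_\dg,\ L\ge L_\dg,
\]
where $L_\dg$ and $\eps_\dg>0$ depend only on $\dg$.
\end{theorem}

This contains Theorem~3.1 of CDGR. It follows from the next statement, which is proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
For each $n\ge2$ there is $N\le(10n)^{2n}$ with the following property. Let $\delta\le1/4$, $\eps\le1/(64N^2)$ and $L\ge64N^6$. Then there are $S$ and $H\ge\log(L/\eps)/(20\delta^2)$ such that, for every $A$, finding an $\eps$-optimal policy with probability $3/4$ in all $\delta$-strongly separated LMDPs with parameters $(L,S,A,H)$ takes at least $\frac34\eps A^n-1$ episodes.
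\end{proposition}

To deduce the theorem, take $n=\dg+1$ and let $A\to\infty$ with the other parameters fixed. The algorithm's budget becomes $A^{\dg}<\frac34\eps A^n-1$. So its guarantee cannot apply at this horizon, and $\Hthre(L,\eps,\delta)>H$.

\paragraph{Proof idea for Proposition~\ref{prop:lower}.} The episode ends with an $n$-step lock whose hidden index is one of $N$ polynomials. Each step of the lock shows the value of the polynomial at a random point. This separates the components, but $n$ such values say nothing about the key.

To lengthen the horizon, we split each polynomial into about $L/N$ components and give each component a coin. Before the lock, the agent watches all the coins being tossed, and only the true component's coin is biased. After about $\delta^{-2}\log(L/\eps)$ tosses, the laws of the record under the $N$ polynomials still share mass $\Omega(\eps)$. A gate lets through only shared mass, and names one candidate component per polynomial. The posterior is then uniform on these $N$ candidates, as the lock requires.

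\paragraph{The number of states.} Our states store the coin tosses, so $S$ can be as large as $2^{O(LH)}$. Like Theorem~3.1 of CDGR, Theorem~\ref{thm:lower} places no restriction on $S$. Their auxiliary Theorems~D.1--D.3 provide hard instances with far fewer states, and we do not recover that additional information.

\section{Learning with horizon above the threshold}\label{sec:upper}

\paragraph{Algorithm.} Fix a step $W$ and a policy $\pis\in\Pi$. Whenever $\pis$ is started during an episode, it ignores the earlier history. Let $\phi(\pi)$ take $W-1$ actions from $\pi$ and then start $\pis$. For $h\ge1$, let $\phi_h(\pi)$ take $h-1$ actions from $\pi$, take one uniform action, and then start $\pis$. Put $\phi_0(\pi):=\pis$ and
\[
\ex(\pi):=\frac12\phi(\pi)+\frac1{2H}\sum_{h=0}^{H-1}\phi_h(\pi).
\]
In round $k=1,\dots,K$, OMLE does the following.
\begin{enumerate}
\item (Optimism) Let $\Theta^k$ consist of the models whose log-likelihood on the first $k-1$ episodes is within $\beta$ of the maximum. Choose $(\theta^k,\pi^k)\in\Theta^k\times\Pi$ to maximize $V_\theta(\pi)$.
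\item (Data collection) Run $\ex(\pi^k)$ for one episode.
\end{enumerate}
The output $\hat\pi$ is the uniform mixture of $\pi^1,\dots,\pi^K$.

\paragraph{Guarantees.} The next two results are proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Suppose that $\ths$ has rank at most $d$, and that every model in $\Theta$ is $\varpi$-separated under every policy in $\Pi$. Let $D\ge d\max\{L,d\}$ and $\eta,p\in(0,1)$, and assume
\[
\beta\ge\log\frac{2N_\Theta(1/K)}p+1,\qquad K\ge\frac{A\beta}\eta,\qquad
W\ge\varpi^{-1}(\log(L/\eta)),\qquad H-W\ge\varpi^{-1}(\log(2L)).
\]
Then with probability at least $1-p$,
\[
V_\star-V_\ths(\hat\pi)\lesssim H\sqrt{D\eta\log(1+1/\eta)}.
\]
In particular, let $D\le Ld^2$, let $\iota=\log(LdH/\eps)$, and let $C_0$ be a large absolute constant. Then $\hat\pi$ is $\eps$-optimal for
\[
\eta=\frac{\eps^2}{C_0DH^2\iota},\qquad K\ge\frac{C_0DAH^2\iota\beta}{\eps^2}.
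\]
\end{theorem}

The choice $D=Ld^2$ gives Theorem~4.3 of CDGR, with $\eta$ equal to their $\eps_{\rm s}$. Their algorithm also requires the decoding error of $(\theta^k,\pi^k)$ at step $W$ to be at most $\eps_{\rm s}$. By Lemma~\ref{lem:sep}(b) this always holds here, so the two algorithms coincide.

\begin{corollary}\label{cor:upper}
Let $\Theta$ be the class of all $\delta$-strongly separated LMDPs with parameters $(L,S,A,H)$. There is an absolute constant $C$ such that, if
\[
H\ge\frac{10\log(LS/\eps\delta)+C}{\delta^2},
\]
then OMLE finds an $\eps$-optimal policy with high probability from $\widetilde O(L(L+S)S^3A^2H^2/\eps^2)$ episodes.
\end{corollary}

Corollary~4.4 of CDGR has the same horizon condition and the bound $\widetilde O(L^2S^4A^2H^4/\eps^2)$.

\paragraph{Proof idea for Theorem~\ref{thm:upper}.} We assign to each candidate model an error at each step. Up to step $W$ there is time to run $\pis$ as a test, and the error measures how far the true test outcomes are from \emph{all} linear combinations of the candidate's components. It is a seminorm of the true posterior. After step $W$ both models have decoded their index, and the error is an ordinary distance between transition laws. The means of these errors bound the suboptimality, and the likelihood bounds their second moments under earlier policies. A potential argument connects the two.

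\appendix

\section{Technical tools}\label{app:tools}

These tools are needed only for the upper bound.

\subsection{Information theory}

Both distances decrease under marginalization, and $\|P-Q\|^2\le\hel^2(P,Q)\le2\|P-Q\|$. We also use two standard inequalities:
\begin{align}
\E_Pg&\le2\E_Qg+2\hel^2(P,Q)\qquad\text{for }0\le g\le1,\label{eq:change}\\
\E_{X\sim P}\|P_{Y|X}-Q_{Y|X}\|^2&\le4\hel^2(P_{XY},Q_{XY}).\label{eq:cond}
\end{align}
The first follows from $P\le2Q+2(\sqrt P-\sqrt Q)^2$. In the second, the left side is at most $\hel^2(P_{XY},P_XQ_{Y|X})$, and $\hel(P_{XY},P_XQ_{Y|X})\le\hel(P_{XY},Q_{XY})+\hel(Q_X,P_X)$ by the triangle inequality. This holds for any version of $Q_{Y|X}$, so posteriors on null histories may be chosen arbitrarily.

\subsection{Confidence sets}

The following is the usual likelihood argument \citep{geer,liu22,chen22}.

\begin{lemma}\label{lem:mle}
Let $\beta\ge\log(2N_\Theta(1/K)/p)+1$. With probability at least $1-p$, for all $k\le K$ we have $\ths\in\Theta^k$ and
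\[
\sum_{t<k}\hel^2\big(P_\ths^{\ex(\pi^t)},P_\theta^{\ex(\pi^t)}\big)\le3\beta\qquad\text{for all }\theta\in\Theta^k.
\]
\end{lemma}

\begin{proof}
A superscript $t$ stands for the policy $\ex(\pi^t)$, and $\tau^t$ is the $t$-th trajectory. For a bracket $U$ put $\ell_t=U^t(\tau^t)/P^t_\ths(\tau^t)$ and $c_t=\sum_\tau\sqrt{U^t(\tau)P^t_\ths(\tau)}$. Both $\prod_t\ell_te^{-1/K}$ and $\prod_t\sqrt{\ell_t}\,e^{1-c_t}$ are nonnegative supermartingales, the second because $ce^{1-c}\le1$. By the maximal inequality and a union bound, with probability $1-p$ none of these $2N_\Theta(1/K)$ processes exceeds $e^{\beta-1}$. Then, for all $U$ and $k$,
\[
\sum_{t<k}\log\ell_t\le\beta,\qquad\sum_{t<k}(1-c_t)\le\beta-1-\frac12\sum_{t<k}\log\ell_t.
\]
The first bound gives $\ths\in\Theta^k$. If $\theta\in\Theta^k$ and $U$ dominates $\theta$, then $\sum_{t<k}\log\ell_t\ge-\beta$. Also $\sqrt U\le\sqrt{P_\theta}+\sqrt{U-P_\theta}$, so Cauchy--Schwarz gives $c_t\le1-\frac12\hel^2(P^t_\ths,P^t_\theta)+1/K$. Substitute these two estimates into the second bound.
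\end{proof}

\subsection{A potential lemma}

\begin{lemma}\label{lem:potential}
Let $p_1,\dots,p_K$ be distributions on a finite set $\cX$, and let $f_1,\dots,f_K:\cX\to[0,1]$. Suppose that either

(i) $\cX$ lies in a real vector space of dimension at most $D$, and each $f_k$ is the restriction of a seminorm; or

(ii) $\sum_x\max_kp_k(x)\le D$.

Then for every $\eta>0$,
\[
\Big(\sum_k\E_{p_k}f_k\Big)^2\le D\log(1+1/\eta)\sum_k\Big(K\eta+1+\sum_{t<k}\E_{p_t}f_k^2\Big).
\]
\end{lemma}

\begin{proof}
Put $q_0=\eta\sum_tp_t$ and $q_k=q_{k-1}+p_k$, so that $q_K=(1+1/\eta)q_0$. Discard the points where $q_0=0$. The $k$-th summand on the right is at least $B_k:=\sum_xq_k(x)f_k(x)^2$. By Cauchy--Schwarz, it suffices to find numbers $c_k$ with $(\E_{p_k}f_k)^2\le c_kB_k$ and $\sum_kc_k\le D\log(1+1/\eta)$.

In case (i), work in the span of $\cX$, where $\Lambda_k=\sum_xq_k(x)xx^\top$ is positive definite. Since $x=\sum_zq_k(z)(z^\top\Lambda_k^{-1}x)\,z$, the triangle inequality and Cauchy--Schwarz give $f_k(x)^2\le B_k\,x^\top\Lambda_k^{-1}x$. So we can take
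\[
c_k=\E_{p_k}[x^\top\Lambda_k^{-1}x]=\operatorname{tr}(I-\Lambda_k^{-1}\Lambda_{k-1})\le\log\frac{\det\Lambda_k}{\det\Lambda_{k-1}}.
\]
In case (ii), Cauchy--Schwarz lets us take
\[
c_k=\sum_x\frac{p_k(x)^2}{q_k(x)}\le\sum_x\Big(\max_tp_t(x)\Big)\log\frac{q_k(x)}{q_{k-1}(x)}.
\]
Both displays use $1-u\le-\log u$, and both telescope to the required bound.
\end{proof}

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
If $\|P-Q\|\ge\delta$, then $\sum\sqrt{PQ}\le(\sum\min\{P,Q\}\cdot\sum\max\{P,Q\})^{1/2}\le\sqrt{1-\delta^2}\le e^{-\delta^2/2}$. Summing out $s_h,a_{h-1},s_{h-1},\dots$ in turn gives one such factor per transition. This proves (a).

For a real vector $v$ put $w_m(\tau)=|v_m|M_{m,h}(\pi,s)(\tau)$. Each $w_m(\tau)$ is at most its geometric mean with the largest one. Hence
\[
\sum_\tau\Big(\sum_mw_m-\max_mw_m\Big)\le\sum_{m<l}\sum_\tau\sqrt{w_mw_l}
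\le e^{-\varpi(h)}\sum_{m<l}\sqrt{|v_mv_l|}\le\frac L2e^{-\varpi(h)}\sum_m|v_m|.
\]
For (b), take $v_m=\rho_m\nu_m(s)$ and sum over $s$; the left side becomes the decoding error. For (c), use $|\sum_m\pm w_m|\ge\sum_mw_m-2(\sum_mw_m-\max_mw_m)$ and sum over $\tau$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{The lock}

Choose a prime $q\in[5n,10n]$, regard $[n]$ as a subset of $\F_q$, and let
\[
\cF:=\{f\in\F_q[X]:\ \deg f<2n,\ f(1)+\dots+f(n)=0\},\qquad N:=|\cF|=q^{2n-1}.
\]
The lock with polynomial $f\in\cF$ and key $\theta\in\cA^n$ receives actions $a_1,\dots,a_n$. It answers $a_i$ with $o_i=(x_i,f(x_i),c_i)$. Here $x_i$ is a fresh uniform element of $\F_q\setminus[n]$, and
\[
c_i=\begin{cases}f(i)&\text{if }a_i=\theta_i,\\ \text{a fresh uniform element of }\F_q&\text{otherwise.}\end{cases}
\]
The lock \emph{opens} if $c_1+\dots+c_n=0$. In the \emph{null lock}, written $\theta=\emptyset$, every $c_i$ is fresh and uniform.

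\begin{lemma}\label{lem:lock}
Let $f$ be uniform on $\cF$. For each fixed action sequence other than $\theta$, the answers $(o_1,\dots,o_n)$ have the same law as in the null lock.
\end{lemma}

\begin{proof}
Choose $k$ with $a_k\ne\theta_k$. Condition on $x_1,\dots,x_n$, and let $I\subseteq\F_q\setminus[n]$ be a set of size $n$ containing them. A polynomial of degree less than $2n$ is specified freely by its values on $[n]\cup I$, and the constraint defining $\cF$ just fixes $f(k)$ in terms of the other values. So the values of $f$ on $([n]\setminus\{k\})\cup I$ are independent and uniform. The answers do not use $f(k)$. Hence $(c_1,\dots,c_n)$ is uniform and independent of $(f(x_1),\dots,f(x_n))$, as in the null lock.
\end{proof}

\subsection{Construction of the LMDP}

Set
\[
J=\lfloor L/N\rfloor,\qquad B=\max\{L,1/\eps\},\qquad T=\Big\lfloor\frac{\log B}{10\delta^2}\Big\rfloor,\qquad H=T+n+2\ge\frac{\log(L/\eps)}{20\delta^2}.
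\]
For $\theta\in\cA^n\cup\{\emptyset\}$ we define an LMDP $M_\theta$. Its index $m=(f,j)$ is uniform on $\cF\times[J]$, and the other $L-NJ$ components have weight zero. Each index $m$ has its own terminal state $\bot_m$. Component $m=(f,j)$ starts at the empty record and goes through three stages. Actions matter only in the last one.

\begin{itemize}
\item \textbf{Waiting ($T$ steps).} The state is the record $(\omega_1,\dots,\omega_t)$, and each step appends a fresh vector in $\{\pm1\}^{\cF\times[J]}$. Its coordinates are independent. Coordinate $m$ has mean $2\delta$, and the others have mean $0$.

Let $\mu$ be the uniform law on full records $\omega=(\omega_1,\dots,\omega_T)$. The density of the record with respect to $\mu$ is $Z_m$, where
\[
Z_m(\omega):=\prod_{t=1}^T(1+2\delta\,\omega_t(m)),\qquad Y_g:=\frac1J\sum_{i\in[J]}Z_{g,i},\qquad Y:=\min_{g\in\cF}Y_g.
\]
\item \textbf{Gate (one step).} At a full record, move to $\bot_m$ with probability $1-Y/(2Y_f)$. Otherwise move to a random \emph{list} $\lambda:\cF\to[J]$. It has $\lambda(f)=j$, and independently for each $g\ne f$ it has $\lambda(g)=i$ with probability $Z_{g,i}/(JY_g)$.
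\item \textbf{Lock ($n$ steps).} At a state $(\lambda,o_1,\dots,o_i)$ with $0\le i<n$ and $\lambda(f)=j$, append the next answer of the lock with polynomial $f$ and key $\theta$.
\end{itemize}

From every other state, including all terminal states and all lock states with $\lambda(f)\ne j$, component $m$ moves to $\bot_m$. The only reward is $1$ at step $H$, paid if the state holds $n$ answers that open the lock. The state space and the reward depend on neither $\theta$ nor $A$.

\begin{lemma}\label{lem:instance}
(a) $M_\theta$ is $\delta$-strongly separated.

(b) Given the record $\omega$ and passage through the gate with list $\lambda$, the polynomial $f$ is uniform on $\cF$.

(c) The probability $\kappa$ of passing the gate is at least $4\eps$.
\end{lemma}

\begin{proof}
(a) Fix a state, an action and indices $m\ne l$. At a record of length less than $T$, coordinate $m$ of the new vector equals $1$ with probability $\frac12+\delta$ under $m$ and $\frac12$ under $l$. If one of the two components moves to its terminal state with probability at least $\frac12$, the distance is at least $\frac12$, since the other never moves there. In the only remaining case, both components are running the lock and both are on the list. Their polynomials are then distinct, and agree on fewer than $2n$ of the $q-n\ge4n$ possible points $x$. So the laws of $(x,f(x))$ are at distance at least $\frac12$.

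(b) For each $f$, the only index $(f,j)$ that can produce $\lambda$ has $j=\lambda(f)$. So the probability of $(f,\omega,\lambda)$ is
\[
\frac{\mu(\omega)Z_{f,\lambda(f)}}{NJ}\cdot\frac Y{2Y_f}\cdot\prod_{g\ne f}\frac{Z_{g,\lambda(g)}}{JY_g}
=\frac{\mu(\omega)Y}{2N}\prod_{g\in\cF}\frac{Z_{g,\lambda(g)}}{JY_g},
\]
which does not depend on $f$.

(c) Summing the last display gives $\kappa=\frac12\E_\mu Y$. Under $\mu$ the $Z_m$ are independent with mean $1$, and
\[
\E_\mu Z_m^2=(1+4\delta^2)^T,\qquad\E_\mu Z_m^{-1}=(1-4\delta^2)^{-T}.
\]
Since $\delta\le\frac14$, both are at most $e^{5\delta^2T}\le\sqrt B$.

If $B=L$, use $Y\ge1-\sum_g|Y_g-1|$ and $\operatorname{Var}_\mu Y_g\le\sqrt L/J\le2N/\sqrt L$. They give
\[
\E_\mu Y\ge1-(2N^3/\sqrt L)^{1/2}\ge\tfrac12\ge8\eps.
\]
If $B=1/\eps$, use $1/Y\le\sum_g1/Y_g\le\frac1J\sum_m1/Z_m$, which follows from convexity. By Jensen's inequality,
\[
\E_\mu Y\ge1/\E_\mu[1/Y]\ge\sqrt\eps/N\ge8\eps.\qedhere
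\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Say that a trajectory \emph{tries} $\theta\in\cA^n$ if it passes the gate and its $n$ actions in the lock are $\theta$. By Lemma~\ref{lem:instance}(b), Lemma~\ref{lem:lock} and the factorization \eqref{eq:forward}, a trajectory that does not try $\theta$ has the same probability in $M_\theta$ as in $M_\emptyset$, under any policy.

Every policy has value $\kappa/q\le\kappa/2$ in $M_\emptyset$. Hence its value in $M_\theta$ is at most $\kappa/2$ plus the probability that it tries $\theta$. Playing the key has value $\kappa$. So an $\eps$-optimal policy for $M_\theta$ tries $\theta$ with probability at least $\kappa/2-\eps\ge\eps$.

Run a successful learner for its $K$ episodes, and then run its output for one more. Let $G_\theta$ be the event that one of these $K+1$ episodes tries $\theta$. In $M_\theta$ it has probability at least $\frac34\eps$. Each transcript outside $G_\theta$ is equally likely in $M_\theta$ and $M_\emptyset$, so $G_\theta$ has the same probability in $M_\emptyset$. At most $K+1$ of the events $G_\theta$ occur at once. Summing their probabilities in $M_\emptyset$ gives $\frac34\eps A^n\le K+1$. \qed

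\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

Assume the hypotheses of Theorem~\ref{thm:upper}. Write $P$ for the true model, with index $m$, transitions $T_m$, vectors $\alpha(\tau_h)$ from \eqref{eq:forward}, and posteriors $b(\tau_h)\propto\alpha(\tau_h)$. Write $Q$ for a candidate in $\Theta$, with $l$, $T'_l$, $\alpha'$ and $b'$ in the same roles. The expectation $\E^\pi$ is always taken in the true model.

\subsection{The errors of a candidate model}

The \emph{test} from a state $s$ runs $\pis$ until it has seen $H-W$ states, counting $s$. There are $A+1$ \emph{probes} from $s$. The probe $\circ$ is the test itself. The probe $a\in\cA$ takes action $a$ and runs the test from the next state. A probe started at a step $h\le W$ ends by step $H$.

Let $P_{s,u}$ be the matrix whose $m$-th column $P_{s,u}e_m$ is the law of the outcome of probe $u$ in component $m$. Define $Q_{s,u}$ likewise. By Lemma~\ref{lem:sep}(c),
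\begin{equation}\label{eq:inj}
\tfrac12\|y\|\le\|Q_{s,\circ}\,y\|\le\|y\|\qquad\text{for all real vectors }y.
\end{equation}
Define
\[
f_s(x):=\min_y\max_{u\in\cA\cup\{\circ\}}\|P_{s,u}x-Q_{s,u}y\|,\qquad
\sigma(m,s):=\arg\min_l\|P_{s,\circ}e_m-Q_{s,\circ}e_l\|,
\]
where $y$ ranges over all real vectors. The function $f_s$ is the distance from a linear image of $x$ to a subspace. So it is a seminorm, and $y=0$ shows that $f_s(x)\le\|x\|$. The \emph{errors} of $Q$ are
\begin{align*}
\cE_0&:=\|P^{\pis}-Q^{\pis}\|,\\
\cE_h&:=f_{s_h}(b(\tau_h))&&(1\le h\le W),\\
\cE_{h+1}&:=\max_a\|T_m(\cdot|s_h,a)-T'_{\sigma(m,s_W)}(\cdot|s_h,a)\|&&(W\le h<H).
\end{align*}
They are functions of $(m,\tau_H)$ with values in $[0,1]$, and they do not depend on the policy being run.

\begin{proposition}\label{prop:errors}
For every $\pi\in\Pi$,
\[
\text{(a)}\ \ \|P^\pi-Q^\pi\|\lesssim\eta+\sum_{h=0}^H\E^\pi\cE_h,\qquad\quad
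\text{(b)}\ \ \sum_{h=0}^H\E^\pi\cE_h^2\lesssim AH\,\hel^2(P^{\ex(\pi)},Q^{\ex(\pi)})+H\eta.
\]
\end{proposition}

\begin{proof}
Put $r_h=\E^\pi\cE_h$. Let $\gamma$ and $\gamma_h$ be the squared Hellinger distances between the two models under $\phi(\pi)$ and $\phi_h(\pi)$. Let $\Delta$ be the total variation distance between their laws of $\tau_{H-1}$ under $\phi(\pi)$. Under this policy, $\tau_{H-1}$ consists of $\tau_W$ and the test from $s_W$.

\textbf{Step 1: the first $W$ steps.} We show that
\begin{equation}\label{eq:first}
\Delta\le4(r_0+\dots+r_W).
\end{equation}
For a history $\tau$ ending in $s$, let $y(\tau)$ attain the minimum in $f_s(\alpha(\tau))$. By \eqref{eq:inj}, every vector $z$ satisfies
\begin{equation}\label{eq:near}
\|y(\tau)-z\|\le2f_s(\alpha(\tau))+2\|P_{s,\circ}\alpha(\tau)-Q_{s,\circ}z\|.
\end{equation}
For $1\le h\le W$, homogeneity gives $r_h=\sum_{\tau_h}\pi(\tau_h)f_{s_h}(\alpha(\tau_h))$. Put
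\[
v_h:=\sum_{\tau_h}\pi(\tau_h)\|y(\tau_h)-\alpha'(\tau_h)\|.
\]
Taking $z=\alpha'(\tau_1)$ in \eqref{eq:near} and summing over $\tau_1$ gives $v_1\le2r_1+2r_0$.

Now let $\tau=\tau_h$ end in $s$, with $h<W$. For an extension $\tau^+=(\tau,a,s^+)$ put $z(\tau^+)_l=y(\tau)_l\,T'_l(s^+|s,a)$. The outcome of probe $a$ is $s^+$ followed by the test from $s^+$, so
\[
\sum_{s^+}\|P_{s^+,\circ}\alpha(\tau^+)-Q_{s^+,\circ}z(\tau^+)\|=\|P_{s,a}\alpha(\tau)-Q_{s,a}y(\tau)\|\le f_s(\alpha(\tau)).
\]
Also $\sum_{s^+}\|z(\tau^+)-\alpha'(\tau^+)\|=\|y(\tau)-\alpha'(\tau)\|$. Apply \eqref{eq:near} to $\tau^+$ and $z(\tau^+)$, and sum with weights $\pi(\tau^+)$. This gives $v_{h+1}\le v_h+2r_h+2r_{h+1}$. Finally,
\[
\Delta=\sum_{\tau_W}\pi(\tau_W)\|P_{s_W,\circ}\alpha(\tau_W)-Q_{s_W,\circ}\alpha'(\tau_W)\|\le r_W+v_W,
\]
and \eqref{eq:first} follows.

\textbf{Step 2: the decoded components.} Let $\mh$ and $\lh$ be the indices that $P$ and $Q$ decode from $\tau_W$. Let $\psi$ be any policy that takes its first $W-1$ actions from $\pi$. By Lemma~\ref{lem:sep}(b), each decoder errs with probability at most $\eta$ when $\psi$ is run in its own model. For $W\le h\le j\le H$, write $P^\psi_m(\cdot|\tau_h)$ and $Q^\psi_l(\cdot|\tau_h)$ for the conditional laws of $\tau_j$ in single components. We claim that
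\begin{equation}\label{eq:decoded}
\E^\psi\|P^\psi_\mh(\cdot|\tau_h)-Q^\psi_\lh(\cdot|\tau_h)\|^2\lesssim\zeta+\eta,
\qquad\text{where }\zeta:=\hel^2\big(P^\psi(\tau_j=\cdot),Q^\psi(\tau_j=\cdot)\big).
\end{equation}
Indeed, the norm is at most
\[
\|P^\psi(\cdot|\tau_h)-Q^\psi(\cdot|\tau_h)\|+\big(1-b(\tau_h)_\mh\big)+\big(1-b'(\tau_h)_\lh\big).
\]
The first term has second moment at most $4\zeta$, by \eqref{eq:cond}. The other two lie in $[0,1]$. Their means are at most $\eta$ and, by \eqref{eq:change}, $2\eta+2\zeta$. This proves the claim.

Let $G$ be the event that $m=\mh$ and $\lh=\sigma(\mh,s_W)$. If $\lh\ne\sigma(\mh,s)$ with $s=s_W$, then the minimality in the definition of $\sigma$, together with \eqref{eq:inj}, gives
\[
\|P_{s,\circ}e_\mh-Q_{s,\circ}e_\lh\|\ge\tfrac12\|Q_{s,\circ}(e_\lh-e_{\sigma(\mh,s)})\|\ge\tfrac14.
\]
So Markov's inequality and \eqref{eq:decoded}, with $\psi=\phi(\pi)$, $h=W$ and $j=H-1$, yield
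\begin{equation}\label{eq:good}
P^\pi(G^c)\lesssim\eta+\min\{\gamma,\Delta\}.
\end{equation}

\textbf{Step 3: proof of (a).} Let $\widetilde Q$ be the law obtained by drawing $\tau_W$ from $P^\pi$ and continuing with $\pi$ in component $\lh$ of $Q$. Starting from $Q^\pi$, it costs at most $\eta$ to replace $l$ by $\lh$ after step $W$, and at most $\Delta$ to replace the law of $\tau_W$. Thus $\|Q^\pi-\widetilde Q\|\le\eta+\Delta$.

Couple $P^\pi$ and $\widetilde Q$ by using the same $\tau_W$, and then the same actions and maximally coupled transitions until the states differ. On $G$, the conditional probability that they first differ at step $h+1$ is at most $\cE_{h+1}$. Hence $\|P^\pi-\widetilde Q\|\le P^\pi(G^c)+\sum_{h>W}r_h$. Now (a) follows from \eqref{eq:first} and \eqref{eq:good}.

\textbf{Step 4: proof of (b).} By \eqref{eq:forward}, $\hel^2(P^\psi,Q^\psi)$ is linear in the factors $\psi(\tau_H)$, with nonnegative coefficients. This has two consequences. First,
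\begin{equation}\label{eq:mix}
H\gamma+\sum_{h=0}^{H-1}\gamma_h=2H\,\hel^2(P^{\ex(\pi)},Q^{\ex(\pi)}).
\end{equation}
Second, if $\psi$ is obtained from $\phi_h(\pi)$ by replacing the uniform action with any rule based on $\tau_h$, then $\hel^2(P^\psi,Q^\psi)\le A\gamma_h$.

We have $\cE_0^2\le\gamma_0$. For $1\le h\le W$, take $y=b'(\tau_h)$ in the definition of $f_{s_h}$. Then $\cE_h$ is at most the largest distance, over all probes, between the two models' laws of the outcome given $\tau_h$. The probe $\circ$ is run by $\phi_{h-1}(\pi)$ with the uniform action replaced by that of $\pi$, or by $\phi_0(\pi)$ if $h=1$. The worst probe in $\cA$ is run by $\phi_h(\pi)$ with the uniform action replaced by the maximizing one. So \eqref{eq:cond} gives
\[
\E^\pi\cE_h^2\le4A(\gamma_{h-1}+\gamma_h).
\]
For $W\le h<H$, let $\psi$ be $\phi_h(\pi)$ with the uniform action replaced by a maximizer of $\|T_\mh(\cdot|s_h,a)-T'_\lh(\cdot|s_h,a)\|$. On $G$ this maximum equals $\cE_{h+1}$. So \eqref{eq:decoded} with $j=h+1$, and \eqref{eq:good}, give
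\[
\E^\pi\cE_{h+1}^2\lesssim A\gamma_h+\gamma+\eta.
\]
Sum these bounds and use \eqref{eq:mix}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\cE_{k,h}$ be the errors of $\theta^k$. We first show that, for each $0\le h\le H$,
\begin{equation}\label{eq:transfer}
\Big(\sum_k\E^{\pi^k}\cE_{k,h}\Big)^2\le D\log(1+1/\eta)\sum_k\Big(K\eta+1+\sum_{t<k}\E^{\pi^t}\cE_{k,h}^2\Big).
\end{equation}
For $h=0$, this is Lemma~\ref{lem:potential}(ii) on a one-point set.

For $1\le h\le W$, let $X$ be the true conditional law of $(m,s_h)$ given $(\tau_{h-1},a_{h-1})$. It is constant if $h=1$. Otherwise $X(m,\cdot)$ is a multiple of $T_m(\cdot|s_{h-1},a_{h-1})$, so $X$ lies in a fixed space of dimension at most $Ld$. The conditional mean of $\cE_h$ is $\sum_sf_s(X(\cdot,s))$, which is a seminorm of $X$. So \eqref{eq:transfer} follows from Lemma~\ref{lem:potential}(i), with $p_k$ the law of $X$ under $\pi^k$, and Jensen's inequality.

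Each remaining error $\cE_{h+1}$, with $W\le h<H$, is a function of $(m,s_W,s_h)$. Put $t_m(s')=\max_{s,a}T_m(s'|s,a)$. Among the vectors $T_m(\cdot|s,a)$, choose a basis of their span with the largest volume, as in \citet{ak}. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis. So $t_m$ is at most the sum of the basis vectors, and $\sum_{s'}t_m(s')\le d$. Under any policy,
\[
P^\pi(m,\,s_W=s,\,s_h=s')\le\rho_m\,t_m(s)\,t_m(s'),
\]
where $t_m(s)$ is replaced by $\nu_m(s)$ if $W=1$, and $t_m(s')$ by $\mathbf 1\{s'=s\}$ if $h=W$. The right side sums to at most $d^2$. So Lemma~\ref{lem:potential}(ii) gives \eqref{eq:transfer} for these errors too.

Now work on the event of Lemma~\ref{lem:mle}. Since $K\eta\ge A\beta\ge1$, Proposition~\ref{prop:errors}(b) gives, for each $k$,
\[
\sum_{h=0}^H\Big(K\eta+1+\sum_{t<k}\E^{\pi^t}\cE_{k,h}^2\Big)\lesssim HK\eta+AH\beta\lesssim HK\eta.
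\]
By optimism, $V_\star\le V_{\theta^k}(\pi^k)$. Proposition~\ref{prop:errors}(a), then \eqref{eq:transfer} and Cauchy--Schwarz over $h$, give
\[
V_\star-V_\ths(\hat\pi)\le\frac1K\sum_k\|P_\ths^{\pi^k}-P_{\theta^k}^{\pi^k}\|
\lesssim\eta+\frac1K\sum_{h=0}^H\sum_k\E^{\pi^k}\cE_{k,h}
\lesssim H\sqrt{D\eta\log(1+1/\eta)}.
\]
For the stated choice of $\eta$ we have $\log(1+1/\eta)\le\log(2C_0)+3\iota$, and $\iota\ge\log2$ because $H\ge2$. So the suboptimality is at most $\eps$ when $C_0$ is large. \qed

\subsection{Proof of Corollary~\ref{cor:upper}}

Apply Theorem~\ref{thm:upper} with $d=S$, $D=S\max\{L,S\}$ and $\varpi(h)=\delta^2(h-1)/2$.

To build brackets, round every entry of $\rho,\nu_m,T_m$ up to a multiple of $\xi=1/(2K^2(L+SH))$, insert the results into \eqref{eq:forward}, and sum over $m$. The total mass is at most $(1+L\xi)(1+S\xi)^H\le1+K^{-2}$. Hence $\log N_\Theta(1/K)\lesssim LS^2A\log(LSHK)$. So $K=\widetilde O(LS^2A^2/\eta)$ episodes suffice, which is the stated bound.

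Since $\varpi^{-1}(x)\le2+2x/\delta^2$, a valid $W$ exists whenever $H\delta^2\ge4+2\log(2L^2/\eta)$. Using $D\le LS^2$ and $\iota\le4(LSH/\eps)^{1/4}$, we get
\[
4+2\log(2L^2/\eta)\le6.5\log L+4.5\log(SH/\eps)+O(1)\le9\log(LS/\eps\delta)+4.5\log(H\delta^2)+O(1).
\]
By hypothesis, the first term on the right is at most $0.9(H\delta^2-C)$. The second is at most $0.1H\delta^2+O(1)$. So the total is at most $H\delta^2$ when $C$ is large. \qed

\end{document}
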